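# Deterministic Inequalities for Non-smooth M-estimators and the Limits of Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth loss, the error in the linear expansion of an M-estimator is controlled deterministically by a few sample averages. The expansion therefore holds under any dependence for which averages concentrate. We determine how much of this principle survives for non-smooth losses when the dimension $d$ grows with the sample size $n$.

We prove a deterministic inequality for Lipschitz convex regression losses, including the quantile loss. Suppose that the covariates are sub-Gaussian, that the conditional mean score is smooth with a non-degenerate Hessian, and that bounded averages obey the moment bounds of independent data up to order $p$. If $2\le p\le d\le n^{c}$ for a small constant $c$, the remainder is $O_P(\eta\sqrt{d/n})$, where $\eta^2=-\log(1-n^{-ap/d})/\log n$ for a constant $a$. For least absolute deviations with Gaussian covariates and errors, and $p\le cd$, we construct pairwise independent samples that attain this rate with another value of $a$.

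In this range of dimensions and for fixed $p$, control of averages guarantees the expansion of each coefficient if and only if $d=o(\log n)$. For least squares, pairwise independence suffices up to $d=o(\sqrt n)$.

## 1 Introduction

Let $W_i=(X_i,Y_i)$, $1\le i\le n$, be observations with $X_i\in\mathbb R^d$ and common law $P$. They need not be independent. Write $P_n$ for their empirical measure and consider

$$\hat\theta_n\in\arg\min_{\theta\in\mathbb R^d}P_n\,\ell(X^\top\theta,Y),\tag{1}$$

where $\ell$ is convex in its first argument. Inference for a target $\theta_0$ usually rests on the smallness of the remainder

$$\Delta_n:=\hat\theta_n-\theta_0+H^{-1}\hat g_n .$$

Here $\hat g_n$ is the average score at $\theta_0$ and $H$ is the population Hessian.

Kuchibhotla (2018) studied $\Delta_n$ for twice differentiable losses through inequalities that hold for every data set. Probability then enters mainly to control two averages, the gradient and the Hessian at $\theta_0$. That paper closes by asking for counterparts for the absolute deviation and Huber losses. We give such an inequality and show that, for absolute deviation, no argument based on the concentration of averages can do substantially better.

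### 1.1 Why averages?

In fixed dimension, convexity can replace smoothness. By the convexity lemma (Pollard, 1991; Hjort and Pollard, 1993), it is enough to control the objective at one point at a time, and its value at a point is an average. Kuchibhotla (2018) asks what becomes of this argument when the dimension and the dependence change with $n$.

To make the question precise, we assume that averages behave well and nothing else about the dependence. For $p\ge2$ and a constant $\kappa$, the condition is:

**(R$_p$)** For every bounded measurable $f$ and every $q\in[2,p]$,

$$\big(\mathbb E|P_nf-Pf|^q\big)^{1/q}\le\kappa\Big(\sqrt{q\,Pf^2/n}+q\|f\|_\infty/n\Big).$$

Independent data satisfy (R$_p$) for all $p$, and $p$-wise independent data satisfy it when $p$ is even. Stationary sequences with summable maximal correlations satisfy (R$_2$).

Chaining with such moment bounds requires $p$ to exceed a multiple of $d$ (Andrews and Pollard, 1994; Hansen, 1996). The convexity lemma needs only $p=2$, but treats $d$ as fixed.

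### 1.2 Do averages determine a non-smooth estimator?

The answer is governed by

$$\eta(a):=\left(\frac1{\log n}\,\log\frac1{1-n^{-ap/d}}\right)^{1/2}.\tag{2}$$

Let $2\le p\le d$, with $d$ at most a small power of $n$. Under (R$_p$) and the regularity conditions of Section 3,

$$\|\Delta_n\|=O_P\big(\sqrt{d/n}\;\eta(1/80)\big).$$

Conversely, consider least absolute deviations (LAD) in the Gaussian linear model, with $p\le cd$. There are pairwise independent samples satisfying (R$_p$) for which the intercept coordinate of $\Delta_n$ alone is at least $c\sqrt{d/n}\,\eta(C)$ in absolute value, with high probability.

For $p=2$ this gives the following picture.

| Objective | Every coordinate of $\Delta_n$ is $o_P(n^{-1/2})$ |
|---|---|
| Least squares, pairwise independent data | if $d=o(n^{1/2})$ |
| Huber loss, pairwise independent data | if $d=o(n^{1/5})$ |
| LAD, worst pairwise independent data | if and only if $d=o(\log n)$ |

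Once $d/\log n\to\infty$, the LAD intercept need not even be $\sqrt n$-consistent. This differs from the known failure of the central limit theorem under pairwise independence (Janson, 1988). Here every average has its usual variance, and the estimator stops following its average.

For $d\ge\log^2n$, the number of moments needed is of order $d\log d/\log n$. In polynomial dimension, therefore, the requirement that $p$ be proportional to $d$ is intrinsic, and convexity cannot remove it.

### 1.3 Organization

Section 2 gives the basic inequality for a convex objective. Section 3 applies it to regression, and Section 4 gives the matching construction. Section 5 derives the critical dimensions and a lower bound on the number of averages in a deterministic inequality. Section 6 concludes. Proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may change between occurrences. They depend only on $\kappa$, and are absolute in Section 4 and Appendix C.

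## 2 The Basic Result

Let $M:\mathbb R^d\to\mathbb R$ be convex. Fix any $\theta_0$, a subgradient $g\in\partial M(\theta_0)$, a radius $r>0$ and a symmetric matrix $H\succeq I/\kappa$. Put

$$D(t):=\frac{M(\theta_0+rt)-M(\theta_0)-r\,g^\top t}{r^2},\qquad q(t):=\tfrac12t^\top Ht .$$

For $s>0$ and $G\sim N(0,I_d)$, define

$$S_sA(t):=\mathbb E\,A\big(t+sG/\sqrt d\big),\qquad\gamma_s:=N\big(0,(1+s^2)I_d/d\big).$$

These Gaussian integrals do not involve the distribution of the data.

**Theorem 2.1.** *Let $p\ge2$ and $\|H^{-1}g\|\le r/2$. Suppose that functions $A_\pm$ and a number $b\ge0$ satisfy*

$$S_sA_-(t)-b\le D(t)-q(t)\le S_sA_+(t)+b\qquad\text{for all }\|t\|\le1.\tag{3}$$

*Set*

$$\varepsilon:=b+(1+s^{-2})^{2d/p}\max_\pm\|A_\pm\|_{L^p(\gamma_s)} .$$

*If $\varepsilon<1/(16\kappa)$, then $M$ has a minimizer, and every minimizer $\hat\theta$ satisfies*

$$\|\hat\theta-\theta_0+H^{-1}g\|\le2r\sqrt{\kappa\varepsilon}.$$

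The last step of the proof is the nearness-of-minimizers argument of Hjort and Pollard (1993). The useful feature is that $\varepsilon$ contains an integral rather than a supremum. By Fubini's theorem it can be controlled one point at a time.

Convexity alone supplies one choice of $A_\pm$. It yields a convexity lemma with explicit dependence on the dimension.

**Corollary 2.1.** *Let $M$ and $g$ be random, and let $r$ and $H$ be deterministic with $I/\kappa\preceq H\preceq\kappa I$. Suppose that $2\le p\le d$ and*

$$\big(\mathbb E|D(u)-q(u)|^p\big)^{1/p}\le\delta(1+\|u\|^3)\qquad\text{for all }u,$$

*where $\delta^{p/d}\le c$. Outside an event of probability $C\sqrt\delta$, if $\|H^{-1}g\|\le r/2$ then*

$$\|\hat\theta-\theta_0+H^{-1}g\|\le Cr\,\delta^{p/(16d)}.$$

**Remark 2.1** (The exponent has the right order). Let $H=I$ and $g=-r\tau$, where $\tau\sim N(0,I/(16d))$. For small $h>0$ put $t_1=\tau+he_1/2$. When $\|t_1\|>h$, take

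$$D(t)=q(t)-\tfrac12\big(h-\|t-t_1\|\big)_+^2,$$

and otherwise take $D=q$. This function is convex. In the first case the minimizer is $\theta_0+rt_1$, so the remainder is $rhe_1/2$. A fixed $u$ lies within $h$ of $t_1$ with probability at most $(Ch)^d$. Thus the moment hypothesis holds with $\delta=(Ch)^{d/p}$, while the remainder has norm $cr\delta^{p/d}$. ⋄

## 3 Deterministic Inequality for Non-smooth Regression Losses

We return to (1). Let $\psi$ be the right derivative of $\ell$ in its first argument, and let $\hat g_n=P_nX\psi(X^\top\theta_0,Y)$. The assumptions concern only the loss and the law of one observation.

**(A1)** For each $y$, the function $\ell(\cdot,y)$ is convex and $\kappa$-Lipschitz.

**(A2)** $P\exp\{(X^\top u)^2/\kappa^2\}\le2$ for every unit vector $u$.

**(A3)** The function $\Psi_X(z):=\mathbb E[\psi(X^\top\theta_0+z,Y)\mid X]$ is differentiable, with $\Psi_X'\le\kappa$ and $|\Psi_X'(z)-\Psi_X'(0)|\le\kappa|z|$. Moreover,

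$$P[X\Psi_X(0)]=0,\qquad H:=P[\Psi_X'(0)XX^\top]\succeq I/\kappa .$$

For quantile regression, $\Psi_X'$ is the conditional density of $Y-X^\top\theta_0$. The conditional quantile need not be linear.

By (A2), we can fix $R=C\sqrt{d+\log n}\ge1$ such that $P(\|X\|>R)\le n^{-2}$.

**Theorem 3.1.** *Assume (A1)–(A3). There are constants $c_0\in(0,1/100]$ and $C$ with the following property. Let*

$$n\ge C,\qquad2\le p\le d\le n^{c_0},\qquad n^{-1/2}\le r\le n^{-1/4},$$

*and define $s$ by $1+s^{-2}=n^{p/(40d)}$. There are functions $f_\pm(u;w)$ and $v(w)\ge0$, chosen without reference to the data, such that*

$$|f_\pm(u;w)|\le n^{1/25}(1+\|u\|)\,v(w),\qquad v\le C/r,\qquad Pv\le C,\tag{4}$$

*and the following holds. For any data set with $\max_i\|X_i\|\le R$ and $\|H^{-1}\hat g_n\|\le r/2$, set*

$$\varepsilon_n:=C\eta(1/80)^2+n^{1/20}\max_\pm\Big(\int\big|(P_n-P)f_\pm(u;\cdot)\big|^p\,\gamma_s(du)\Big)^{1/p}.$$

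*If $\varepsilon_n<1/(16\kappa)$, then (1) has a solution, and every solution satisfies $\|\Delta_n\|\le2r\sqrt{\kappa\varepsilon_n}$.*

The functions $f_\pm$ are constructed explicitly in Appendix B. Each loss depends on the parameter through one linear form, so the smoothing in (3) can be partly undone by a one-dimensional deconvolution. This gives the improvement over Corollary 2.1.

**Corollary 3.1.** *Assume (A1)–(A3) and (R$_p$), with $n\ge C$ and $2\le p\le d\le n^{c_0}$. For $n^{-1/20}\le\delta\le1$, with probability at least $1-C\delta$, solutions of (1) exist and all satisfy*

$$\|\Delta_n\|\le C\sqrt{\frac d{n\delta}}\;\eta(1/80).$$

### 3.1 Comparison with the literature

For independent observations, regression quantiles have linear expansions in polynomial dimension; see He and Shao (2000), Belloni et al. (2019) and, for smoothed versions, He et al. (2023). These results use independence through uniform bounds on empirical processes. Brunel (2025) treats general convex losses with constraints, for independent data in fixed dimension. Chiang and Rafi (2026) treat non-smooth criteria under multiway dependence. Corollary 3.1 uses no structure beyond (R$_p$).

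Several ingredients of the proof have precedents. Barvinok (2002) compares suprema with $L^p$ norms in high dimension. Unbiased estimation through imaginary Gaussian noise goes back at least to Stefanski (1989). Polynomial majorants and minorants are the standard tool under bounded independence (Diakonikolas et al., 2010).

## 4 Optimality for Least Absolute Deviations

Let $P$ be the Gaussian linear model

$$X=(1,Z),\qquad Z\sim N(0,I_d),\qquad Y\sim N(0,1)\text{ independent of }Z,\tag{5}$$

and let $\ell(z,y)=|y-z|/2$. There are now $d+1$ parameters, which affects only constants. Assumptions (A1)–(A3) hold with $\theta_0=0$ and $H=\varphi(0)I$, where $\varphi$ is the standard normal density. The linear term is

$$\tilde\theta_n=\frac1{2\varphi(0)}P_n[X\operatorname{sgn}Y].$$

Write $\hat\alpha_n$ and $\tilde\alpha_n$ for the intercepts of $\hat\theta_n$ and $\tilde\theta_n$.

**Theorem 4.1.** *There are absolute constants $c,C$ with the following property. Let $n\ge C$, $d\le n^{1/100}$ and $2\le k\le p\le cd$, with $k$ an integer. There is an exchangeable law $Q$ of $(W_1,\dots,W_n)$ such that:*

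1. *Any $k$ observations are independent, each with the law (5).*
2. *For every bounded $f$ and every $x\ge1$,*
$$Q\Big(|P_nf-Pf|>C\big\{\sqrt{x\,Pf^2/n}+x\|f\|_\infty/n\big\}\Big)\le C(e^{-x}+n^{-p}).$$
*In particular, (R$_p$) holds with an absolute constant.*
3. *With probability at least $1-C/d$, every LAD estimator satisfies*
$$|\hat\alpha_n-\tilde\alpha_n|\ge c\sqrt{\frac d{kn}}\;\eta(C).$$

For $k=2$ this matches Corollary 3.1, apart from the leading constant and the constant $a$ in (2).

**Remark 4.1** (The construction). Up to a correction of total variation $O(1/n)$, the sample is obtained from an independent one by moving some responses inside an interval of length $O(\sqrt{d/n})$. No covariate and no sign changes. The density of these responses receives a ripple aligned with the hyperplane $x\mapsto x^\top\tilde\theta_n$. An average fixed in advance misses the ripple because its direction is random. The estimator lies next to that hyperplane and is displaced.

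Hiding a direction by matching Gaussian moments is an idea of Diakonikolas, Kane and Stewart (2017). Here the direction must in addition be tied to the score of the same sample. The correction to exact $k$-wise independence is in the spirit of Alon, Goldreich and Mansour (2003). ⋄

**Remark 4.2** (Why the two bounds meet). The following heuristic explains (2). Tail probabilities of size $n^{-p}$ permit about $n^p$ trial directions. The best of them has squared correlation $\rho^2\approx1-n^{-2p/d}$ with the score. A ripple of relative width $m^{-1/2}$ can be built from Hermite polynomials of degree at least $m$, so it is damped by $\rho^m$. It becomes invisible when $\rho^m$ is a negative power of $n$. Solving for $m^{-1/2}$ gives the form of $\eta$. ⋄

## 5 Applications of the Two Bounds

### 5.1 Critical dimensions

In the next result, positive statements refer to any model satisfying (A1)–(A3) and (R$_p$) with fixed $\kappa$. Negative statements refer to LAD in model (5), for a suitable pairwise independent sample satisfying (R$_p$).

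**Corollary 5.1.** *Let $n\to\infty$ and $2\le d\le n^{c_0}$.*

1. *Let $p$ be fixed. If $d=o(\log n)$, then $\sqrt n\|\Delta_n\|\to0$ in probability. If $\liminf d/\log n>0$, then $\sqrt n|\hat\alpha_n-\tilde\alpha_n|$ can stay bounded away from zero with probability tending to one. If $d/\log n\to\infty$, then $\sqrt n|\hat\alpha_n|$ can diverge in probability.*
2. *Let $2\le p\le d$. If $d/p=n^{o(1)}$, then $\|\Delta_n\|=o_P(\sqrt{d/n})$. This conclusion can fail if $d/p\ge n^\gamma$ for a fixed $\gamma>0$.*
3. *Let $d\ge\log^2n$. If $p\ge80\,d\log d/\log n$, then $\sqrt n\|\Delta_n\|\to0$ in probability. If $p\le c\,d\log d/\log n$, then $\sqrt n|\hat\alpha_n|$ can diverge in probability.*

*The negative statements also hold with $k$-wise independence, for any fixed $k$.*

### 5.2 The number of averages in a deterministic inequality

The least squares estimator is a function of $O(d^2)$ averages. For LAD, even $d^{cd}$ averages cannot certify the expansion when each is known to the accuracy that Bernstein's inequality and a union bound give for independent data.

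**Corollary 5.2.** *Consider model (5) with $n\ge C$ and $\log^2n\le d\le n^{1/100}$. Let $f_1,\dots,f_N$ be any bounded functions, with $2\le N\le d^{cd}$. There is a data set with $\max_i\|X_i\|\le2\sqrt d$ and*

$$|P_nf_j-Pf_j|\le C\Big(\sqrt{Pf_j^2\log N/n}+\|f_j\|_\infty\log N/n\Big)\qquad\text{for all }j,$$

*for which every LAD estimator satisfies $\sqrt n|\hat\alpha_n-\tilde\alpha_n|\ge d^{1/5}$.*

The functions may depend on $P$, $\theta_0$, $n$ and $d$. They may not depend on the data.

### 5.3 Least squares and Huber's loss

In both examples the data are pairwise independent and satisfy (A2). Write $\hat H$ for the sample Hessian at $\theta_0$. Second moments give $\|\hat H-H\|=O_P(d/\sqrt n)$ and $\|\hat g_n\|=O_P(\sqrt{d/n})$.

**Example 5.1** (Least squares). Suppose $H=P[XX^\top]\succeq I/\kappa$ and the residual has a bounded fourth moment. If $d=o(\sqrt n)$, then for each unit vector $u$,

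$$|u^\top\Delta_n|\le\|(\hat H-H)H^{-1}u\|\,\|\hat H^{-1}\|\,\|\hat g_n\|=O_P(d/n)=o_P(n^{-1/2}).$$

**Example 5.2** (Huber's loss). Take threshold one, and assume (A3) and a bounded conditional density. Let $r$ be of order $\sqrt{d/n}$. For $\|t\|\le r$, the sample gradient at $\theta_0+t$ differs from $\hat g_n+\hat Ht$ by at most

$$r\,P_n\Big[\|X\|^2\,\mathbf 1\big\{\big||Y-X^\top\theta_0|-1\big|\le r\|X\|\big\}\Big]=O_P(r^2d^{3/2}).$$

The inequality is deterministic, and the rate follows from Markov's inequality. If $d=o(n^{1/5})$, then $\|\Delta_n\|=O_P(d^{5/2}/n)=o_P(n^{-1/2})$.

The two losses named in the question of Kuchibhotla (2018) thus behave very differently. Huber's loss allows polynomial dimension, whereas absolute deviation allows only $o(\log n)$.

## 6 Conclusions and Future Work

Deterministic inequalities exist for non-smooth regression losses, and their worst-case accuracy under (R$_p$) is given by (2). For fixed $p$ and beyond logarithmic dimension, a coefficientwise expansion for regression quantiles must use more about the dependence than these moment bounds.

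Our construction does not rule out results under conditions on the whole past, such as mixing. Nor does Corollary 5.2 cover averages evaluated at data-dependent points. We have not optimized the range $d\le n^{c_0}$, and the best constant $a$ in (2) remains open.

## A Proofs of Results in Section 2

### A.1 Proof of Theorem 2.1

For $\|t\|\le1$, let $L_t$ be the density of $N(t,s^2I/d)$ with respect to $\gamma_s$. A Gaussian integral gives

$$\int L_t^2\,d\gamma_s=\Big(\frac{(1+s^2)^2}{s^2(2+s^2)}\Big)^{d/2}\exp\Big(\frac{d\|t\|^2}{2+s^2}\Big)\le(1+s^{-2})^{2d}.$$

Let $p^*=p/(p-1)\le2$. Jensen's inequality under $L_t\,d\gamma_s$ gives $\|L_t\|_{p^*}\le(\int L_t^2d\gamma_s)^{1/p}$. By Hölder's inequality,

$$|S_sA(t)|\le(1+s^{-2})^{2d/p}\|A\|_{L^p(\gamma_s)}.$$

Hence (3) implies $|D-q|\le\varepsilon$ on the unit ball.

Put $t_0=-H^{-1}g/r$, so that $\|t_0\|\le1/2$. For $\|t-t_0\|\le1/2$,

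$$\frac{M(\theta_0+rt)-M(\theta_0+rt_0)}{r^2}\ge\frac{\|t-t_0\|^2}{2\kappa}-2\varepsilon .$$

The right side is positive on every sphere about $t_0$ with radius in $(2\sqrt{\kappa\varepsilon},1/2]$. By convexity, minimizers exist and lie inside each such sphere. ∎

### A.2 Proof of Corollary 2.1

The map $a\mapsto\mathbb ED(t+aG/\sqrt d)$ is convex and is minimized at zero. Comparing its values at $0$, $s$ and $2s$ gives

$$2S_sD-S_{2s}D\le D\le S_sD.$$

Also $S_{2s}=S_sS_{\sqrt3s}$ and $S_sq=q+s^2\operatorname{tr}(H)/(2d)$. Thus (3) holds with

$$A_+=D-q,\qquad A_-=2A_+-S_{\sqrt3s}A_+,\qquad b=\kappa s^2.$$

Take $s^2=2\delta^{p/(8d)}\le1$, so that $(1+s^{-2})^{2d/p}\le\delta^{-1/4}$. Jensen's inequality gives $\|S_{\sqrt3s}A_+\|_{L^p(\gamma_s)}\le\|A_+\|_{L^p(\gamma_{2s})}$. Since $p\le d$, the function $1+\|u\|^3$ has bounded $L^p$ norm under $\gamma_s$ and $\gamma_{2s}$. Fubini's theorem now gives $\mathbb E\|A_\pm\|_{L^p(\gamma_s)}\le C\delta$.

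Both norms are therefore at most $\sqrt\delta$ outside an event of probability $C\sqrt\delta$. In that case $\varepsilon\le C\delta^{p/(8d)}$, and Theorem 2.1 applies. ∎

## B Proofs of Results in Section 3

Here and below, write

$$\Lambda(z):=\log\frac1{1-e^{-z}},\qquad\xi:=\frac{p\log n}d,$$

so that $\eta(a)^2=\Lambda(a\xi)/\log n$. We use the elementary bounds

$$\max\{e^{-z},\log(1/z)\}\le\Lambda(z)\le\min\Big\{\log(1+1/z),\frac1{e^z-1}\Big\}.\tag{6}$$

### B.1 A preliminary lemma

Fix $w=(x,y)$ with $\|x\|\le R$. For other $w$, all functions below are set to zero. For $|z|\le R$ define

$$\beta(z)=r^{-2}\big\{\ell(x^\top\theta_0+rz,y)-\ell(x^\top\theta_0,y)-rz\,\psi(x^\top\theta_0,y)\big\}.$$

Extend $\beta$ linearly, so that the measure $\mu=\beta''$ is carried by $(-R,R)$. Put $v=\int(1+z^2)^{-1}\mu(dz)$.

By (A1), $v\le2\kappa/r$. By (A3), the measure $\mathbb E[\mu\mid X]$ has density at most $\kappa$, so $\mathbb E[v\mid X]\le\pi\kappa$. The Lipschitz constant of $\beta$ is at most $\mu(\mathbb R)\le2R^2v$.

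Let $K$ be the probability density proportional to $(\sin(z/4)/z)^4$. It has finite variance, and its Fourier transform is $C^2$ with support in $[-1,1]$. Put $\beta_h(z)=\int\beta(z+hz')K(z')dz'$. Convexity in $h$ and (A3) give

$$2\beta_h-\beta_{2h}\le\beta\le\beta_h\le\beta_{2h},\qquad\mathbb E[\beta_{2h}(z)-\beta(z)\mid X]\le Ch^2.\tag{7}$$

Bernstein's inequality for band-limited functions, applied to $\beta_h'$, gives

$$\|\beta_h^{(j)}\|_\infty\le2R^2v\,h^{1-j}\qquad(j\ge1).\tag{8}$$

Set $\varsigma=s\|x\|/\sqrt d$. For a function $F$ on $\mathbb R$, write $\bar F(z)=\mathbb EF(z+\varsigma G)$, where $G$ is now a standard normal scalar.

**Lemma B.1.** *Under the conditions of Theorem 3.1, there is $h$, not depending on $w$, with $h^2\le C\eta(1/80)^2$. For each $h'\in\{h,2h\}$ there are functions $F=F_{h'}$ and $U=U_{h'}$, depending on $w$, such that:*

1. *$|\bar F(z)-\beta_{h'}(z)|\le\bar U(z)$ for $|z|\le R$;*
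2. *$P\bar U(X^\top t)\le h^2+n^{-1/2}$ for $\|t\|\le1$;*
3. *$|F(z)|+|U(z)|\le CvR^2(|z|+Rn^{1/100})$ for all $z$.*

*Proof.* Note that $\log(1+s^2)=\Lambda(\xi/40)$.

**Case $s\le2$.** Take $h^2=50s^2R^2/(d\log n)$, $U=0$ and

$$F=\sum_{j\ge0}\frac{(-\varsigma^2/2)^j}{j!}\,\beta_{h'}^{(2j)}.$$

By (8), $|F-\beta_{h'}|\le4R^2vh\exp\{\varsigma^2/(2h^2)\}\le CR^2vn^{1/100}$. This proves (3). Gaussian smoothing acts on these entire functions as the series $\exp(\varsigma^2\partial^2/2)$. The double series converges absolutely by (8), so $\bar F=\beta_{h'}$. Finally, (6) gives

$$h^2\log n\le C(1+\xi)\Lambda(\xi/40)\le C\Lambda(\xi/80).$$

**Case $s>2$.** Now $d\ge c\log n$, so $\varsigma\le C_0s$. Also $s^2\le Cd$. Let $m$ be the largest even integer not exceeding $c_2\log n/\log s$, and put

$$h=C_1/\sqrt m,\qquad T=C_2s\sqrt{\log n},\qquad N_0=vR^3n^{1/100}.$$

We choose $C_1,C_2$ large, then $c_2$ small, and finally $c_0$ so small that $2h\le1$. The required bound on $h^2$ follows from the definition of $m$.

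Let $\Pi_1$ be the Taylor polynomial of $\beta_{h'}$ at zero, of degree $m-1$. Two integrations by parts in the Fourier inversion formula give $|K^{(j)}(z)|\le C(j+1)^2/(1+z^2)$. Hence

$$|\beta_{h'}^{(m)}(z)|\le Cm^2h^{-m}\int\frac{\mu(dz')}{1+(z-z')^2}\le Cm^2h^{-m}v(1+z^2).$$

Taylor's theorem gives

$$|\beta_{h'}(z)-\Pi_1(z)|\le\Pi_2(z):=Cm^2h^{-m}v\,(1+z^2)z^m/m!.$$

By (A2), for $C_1$ large and $\|t\|\le1$,

$$P\,\Pi_2(X^\top t)\le Cm^3(C/C_1)^m\le2^{-m}\le h^2.\tag{9}$$

For $\Pi\in\{\Pi_1,\Pi_2\}$, define $\Pi^\circ(z)=\mathbb E\Pi(z+i\varsigma G)$. This is a real polynomial with $\overline{\Pi^\circ}=\Pi$. The $j$th coefficient of $\Pi$ is at most $Cm^4R^2v\,m^{j/2}/j!$ in absolute value. Since $\sum_{j\le m+2}a^j/j!\le s^{m+2}e^{a/s}$ for $a\ge0$,

$$|\Pi^\circ(z)|\le Cm^4R^2v\,s^{m+2}\exp\big(\sqrt m|z|/s+C_0^2m/2\big).$$

For $c_2$ small and $n$ large, it follows that $|\Pi^\circ|\le N_0$ on $[-2T,2T]$, and that $\mathbb E\Pi^\circ(z+\varsigma G)^2\le N_0^2$ for $|z|\le T$. Define

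$$F=\Pi_1^\circ\mathbf 1_{[-2T,2T]},\qquad U=\Pi_2^\circ\mathbf 1_{[-2T,2T]}+6N_0\mathbf 1\{|\cdot|\ge T\}+N_0/n.$$

Property (3) is immediate.

If $|z|\le T$, Cauchy–Schwarz shows that each truncation changes the smoothed polynomial by at most $N_0\,\mathbb P(|\varsigma G|>T)^{1/2}\le N_0/(2n)$. This proves (1) for such $z$. If $T<|z|\le R$, then $|\bar F-\beta_{h'}|\le2N_0$, while $\bar U\ge-N_0+3N_0$. So (1) holds there as well.

Finally, these bounds and (9) give

$$P\bar U(X^\top t)\le h^2+CR^3n^{1/100}\big\{n^{-1}+P(|X^\top t|\ge T/2)+\mathbb P(C_0s|G|\ge T/2)\big\}.$$

Both probabilities are at most $1/n$ for $C_2$ large. This proves (2). ∎

### B.2 Proof of Theorem 3.1

Define

$$f_+(u;w)=(F_h+U_h)(x^\top u),\qquad f_-(u;w)=(2F_h-F_{2h}-2U_h-U_{2h})(x^\top u).$$

Lemma B.1(3) gives (4). The operator $S_s$ maps $u\mapsto F(x^\top u)$ to $t\mapsto\bar F(x^\top t)$. Thus (7) and Lemma B.1 give, for $\|t\|\le1$,

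$$S_sf_-(t;w)\le\beta(x^\top t)\le S_sf_+(t;w),\qquad P\{S_sf_+(t;\cdot)-S_sf_-(t;\cdot)\}\le C(h^2+n^{-1/2}).$$

By (A2), (A3) and the choice of $R$, we have $|P\beta(X^\top t)-q(t)|\le C(r+1/n)$.

If $\max_i\|X_i\|\le R$, then $D(t)=P_n\beta(X^\top t)$ on the unit ball. So (3) holds with

$$A_\pm(u)=(P_n-P)f_\pm(u;\cdot),\qquad b=C(h^2+r+n^{-1/2}).$$

Since $p\le d$, we have $\eta(1/80)^2\ge n^{-1/80}/\log n$, and so $b\le C\eta(1/80)^2$. Also $(1+s^{-2})^{2d/p}=n^{1/20}$. Apply Theorem 2.1. ∎

### B.3 Proof of Corollary 3.1

A union bound gives $\max_i\|X_i\|\le R$ with probability at least $1-1/n$. Apply (R$_p$) with $q=2$ to each coordinate of the score multiplied by $\mathbf 1\{\|X\|\le R\}$. This truncation changes the mean vector by at most $C/n$. With $r=C\sqrt{d/(n\delta)}$, Markov's inequality gives $\|H^{-1}\hat g_n\|\le r/2$ outside an event of probability $\delta+1/n$.

By (4), $Pv^2\le C/r$. Since $nr\ge\sqrt n$, condition (R$_p$) yields

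$$\big(\mathbb E|A_\pm(u)|^p\big)^{1/p}\le Cn^{1/25}(1+\|u\|)\sqrt p\,n^{-1/4}.$$

The $L^p(\gamma_s)$ norm of $1+\|u\|$ is at most $C\sqrt{1+s^2}\le C\sqrt d$. Hence the second term of $\varepsilon_n$ has expectation at most $Cn^{-3/20}$. It is at most $n^{-1/10}$ outside an event of probability $Cn^{-1/20}$.

In that case $\varepsilon_n\le C\eta(1/80)^2$. By (6), this is below $1/(16\kappa)$ for $c_0$ small and $n$ large. Theorem 3.1 completes the proof. ∎

## C Proofs of Results in Section 4

### C.1 Three preliminary lemmas

**Lemma C.1.** *For even $m\ge2$ and $h=1/(2\sqrt m)$, there is a compactly supported $C^2$ function $V$ with*

$$V'(0)=-h,\qquad|V^{(l)}(z)|\le Ch^{2-l}e^{-z^2}\quad(l=0,1,2),\qquad\int z^jV(z)dz=0\quad(0\le j<m).$$

*Proof.* Fix a $C^2$ function $J$ supported in $[-1/2,1/2]$ with $J'(0)=-1$. Put

$$V(z)=h^2\sum_{|j|\le m/2}(-1)^jb_j\,J(z/h-j),\qquad b_j=\binom m{m/2+j}\Big/\binom m{m/2}.$$

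This is a finite difference of order $m$, so its moments below order $m$ vanish. The supports of the summands have disjoint interiors, and $b_j\le e^{-j^2/m}$. The other claims follow. ∎

**Lemma C.2.** *Let $a_1,\dots,a_j:\mathbb R\to[-1,1]$ be orthogonal under $N(0,1)$ to all polynomials of degree less than $m$. Let $\lambda>0$ and $\rho^2=1-e^{-\lambda}$. Suppose $z\sim N(\mu,\Gamma)$ in $\mathbb R^j$, with $e^{-\lambda}I\preceq\Gamma\preceq e^\lambda I$ and $\max_i|\mu_i|\le\rho$. Then*

$$\Big|\mathbb E\prod_{i\le j}a_i(z_i)\Big|\le\big(4\rho^{\,me^{-\lambda}/4}\big)^j.$$

*Proof.* Write $z=\rho\zeta+\sqrt{1-\rho^2}\,G$, with $G$ standard normal and independent of the Gaussian vector $\zeta$. Then $|\mathbb E\zeta_i|\le1$ and $\operatorname{Cov}\zeta\preceq2e^\lambda I$. Given $\zeta$, the expectation is $\prod_iT_\rho a_i(\zeta_i)$, where $T_\rho$ multiplies the $l$th Hermite coefficient by $\rho^l$.

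The normalized Hermite polynomials are bounded by $2e^{x^2/4}$ (Cramér's inequality; Abramowitz and Stegun, 1964, 22.14.17). By Cauchy–Schwarz,

$$|T_\rho a_i(x)|\le\min\{1,\,2\rho^me^{\lambda/2}e^{x^2/4}\}\le2\rho^{m\vartheta}e^{\vartheta x^2/4},\qquad\vartheta=e^{-\lambda}/4.$$

The last step uses $\min(1,a)\le a^\vartheta$. To finish, note that $\mathbb Ee^{\vartheta\|\zeta\|^2/4}\le e^{j/8}2^{j/2}\le2^j$. ∎

**Lemma C.3.** *Let $j\le2p\le d/4$ and $\lambda=C_3(\sqrt\xi+\xi)$, with $C_3$ a large absolute constant. With probability at least $1-n^{-6p}$, the Gram matrix of $j$ independent uniform unit vectors in $\mathbb R^d$ has its spectrum in $[e^{-\lambda/2},e^{\lambda/2}]$.*

*Proof.* Obtain the vectors by normalizing the columns of a standard Gaussian $d\times j$ matrix $\mathbf G$. Its column norms lie between its extreme singular values. It is therefore enough to bound its condition number by $e^{\lambda/4}$.

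With probability at least $1-2e^{-t^2/2}$, all singular values lie within $\sqrt j+t$ of $\sqrt d$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=4\sqrt{p\log n}$ puts them in $\sqrt d\,[1-6\sqrt\xi,1+6\sqrt\xi]$. This settles the case $\xi\le1/144$.

Otherwise put $K_0=1+6\sqrt\xi$, and take an $(\epsilon/K_0)$-net of the unit sphere of $\mathbb R^j$ with at most $(3K_0/\epsilon)^j$ points. For each point $u$,

$$\mathbb P(\|\mathbf Gu\|\le2\epsilon\sqrt d)\le(4\epsilon)^d.$$

With $\epsilon=e^{-C\xi}$, the union of these events has probability at most $n^{-8p}$. Outside it, the upper bound on $\|\mathbf G\|$ shows that the least singular value is at least $\epsilon\sqrt d$. ∎

### C.2 Proof of Theorem 4.1

**Step 1: Parameters.** Take $\lambda$ from Lemma C.3 and put $\rho^2=1-e^{-\lambda}$. Let $m_0$ be a large absolute constant. Let $m$ be the least even integer $m\ge m_0$ with

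$$4\rho^{\,me^{-\lambda}/4}\le n^{-4k}.\tag{10}$$

Take $h$ and $V$ from Lemma C.1. Since $\lambda\ge d^{-1/2}$, we have $\Lambda(\lambda)\le\log n$, and hence $m\le Cke^\lambda\log n/\Lambda(\lambda)$.

By (6), $e^{-\lambda}\Lambda(\lambda)\ge c\Lambda(C\xi)$. Indeed, for $\xi$ below a small constant both sides have order $\log(1/\xi)$. For larger $\xi$ the left side is at least $e^{-2\lambda}\ge e^{-C'\xi}$. Using $p\le cd$ and $k\le n^{1/100}$, we obtain

$$h\ge c\,\eta(C)/\sqrt k,\qquad h\ge n^{-1/10}.\tag{11}$$

**Step 2: A first law.** Put $\varphi_0=\varphi(0)$ and

$$\sigma=\frac{\sqrt d}{2\varphi_0\sqrt n},\qquad\mathcal I=\{i:|Y_i|\le n^{-2/5}\},\qquad\pi_0=P(|Y|\le n^{-2/5}).$$

Call the observations in $\mathcal I$ inner and the others outer. Let $n_o$ be the number of outer observations, and define

$$\tau=\frac1{\sqrt{n_o}}\sum_{i\notin\mathcal I}Z_i\operatorname{sgn}Y_i,\qquad\alpha_*=\frac1{2\varphi_0n}\sum_{i\notin\mathcal I}\operatorname{sgn}Y_i,\qquad\theta_*=\Big(\alpha_*,\frac{\sigma\tau}{\sqrt d}\Big).$$

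Set $\tau=0$ if $n_o=0$. Otherwise, under $P^n$ and given all responses, $\tau$ is exactly $N(0,I_d)$.

For a generic observation $W$, write

$$\omega=\frac{\sigma\|Z\|}{\sqrt d},\qquad z=\frac{Z^\top\tau}{\|Z\|},\qquad y=\frac{Y-\alpha_*}\omega .$$

Let $\chi(y)=(1-|y-3|)_+$ and

$$V_0(z)=\int\chi(y)V''(z-y)dy=V(z-2)-2V(z-3)+V(z-4).$$

For a small absolute constant $c_1$, define

$$a(W)=c_1\frac{\varphi_0}{\varphi(Y)}\,\chi(y)\,\frac{V''(z-y)-V_0(z)}{\varphi(z)}$$

when $n_o\ge n/2$, $|\alpha_*|\le\sigma$ and $\sigma/2\le\omega\le2\sigma$. Set $a=0$ otherwise. This function has four properties.

- (a) $|a|\le Cc_1\le1$, because $e^{-(z-y)^2}\le C\varphi(z)$ for $y\in[2,4]$.
- (b) It vanishes unless $0\le Y\le9\sigma$. In particular, it vanishes on outer observations.
- (c) For fixed $(\tau,\alpha_*,n_o)$, its conditional mean given $Z$ is zero, because $\int\chi=1$.
- (d) As a function of $z$, with the other quantities fixed, it is orthogonal under $N(0,1)$ to polynomials of degree less than $m$.

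Let $Q_0$ have density $L=\prod_i(1+a(W_i))$ with respect to $P^n$. By (a)–(c), this is a probability law. The joint law of $\mathcal I$, the outer observations and all covariates is the same as under $P^n$. Given $\mathcal I$ and the outer observations, the inner ones are independent, with density $(1+a)/\pi_0$ relative to $P$ on $\{|Y|\le n^{-2/5}\}$.

**Step 3: Exact $k$-wise independence.** Let $\mathcal G_1$ be the event that the directions $Z_i/\|Z_i\|$ of every set of at most $k$ inner observations satisfy the conclusion of Lemma C.3. Let $\mathcal G_2$ be the event that $\|Z_i\|\le n^{1/20}$ for all outer observations. Put $\mathcal G=\mathcal G_1\cap\mathcal G_2$. A union bound gives $Q_0(\mathcal G^c)\le2/n$.

Set $F=(L-1)\mathbf 1_{\mathcal G}$. We claim that, under $P^n$,

$$\big\|\mathbb E[F\mid W_S]\big\|_\infty\le3kn^{-4k}\qquad\text{whenever }|S|\le k.\tag{12}$$

Condition on $\mathcal I$, the outer observations and all covariates, and integrate the inner responses outside $S$. By (c), this replaces $L$ by $\prod_{i\in S\cap\mathcal I}(1+a(W_i))$.

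If an outer observation in $S$ violates $\mathcal G_2$, the expectation is zero. Otherwise, removing $\mathbf 1_{\mathcal G_2}$ changes it by at most

$$2^kn\,P(\|Z\|>n^{1/20})\le n^{-4k}.$$

After removing it, condition on $W_S$, all responses and the inner covariates. This fixes $\alpha_*$, $n_o$ and $\mathcal G_1$. We may assume that $\mathcal G_1$ holds and $n_o\ge n/2$, since otherwise the integrand is zero.

The vector $\tau$ is now Gaussian. Its covariance is $(1-j/n_o)I$ for some $j\le k$, and $1-j/n_o\ge e^{-\lambda/2}$. Its mean has norm at most $kn^{1/20}\sqrt{2/n}\le\rho$. By (d), Lemma C.2 and (10), the product of any $l\ge1$ of the factors $a(W_i)$ has conditional expectation at most $n^{-4kl}$ in absolute value. Expanding the product proves (12).

Let $F_{\le k}$ be the part of the Hoeffding decomposition of $F$ of order at most $k$:

$$F_{\le k}=\sum_{|S|\le k}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\mathbb E[F\mid W_{S'}].$$

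By (12), $\|F_{\le k}\|_\infty\le(n+1)^k2^k\cdot3kn^{-4k}\le1/n$. Define

$$\frac{dQ}{dP^n}=1+\Big(1-\frac1n\Big)(F-F_{\le k}).$$

This density is symmetric, and it is nonnegative because $F\ge-1$. Its conditional expectation given any $k$ observations is one. This proves part 1. We also have

$$(1-1/n)\,\mathbf 1_{\mathcal G}\,Q_0\le Q\le Q_0+2P^n.\tag{13}$$

It therefore suffices to prove parts 2 and 3 under $Q_0$.

**Step 4: Concentration of averages.** The number $P(fa)$ is random through the outer observations. Let $p'$ be an even integer in $[p,2p]$. Write $P(fa)^{p'}$ as an integral over $p'$ fresh observations, and integrate first over $\tau$ given the outer responses. Lemmas C.2 and C.3 give

$$\mathbb E\,P(fa)^{p'}\le\|f\|_\infty^{p'}\big(n^{-4kp'}+n^{-6p}\big).$$

Thus $|P(fa)|\le\|f\|_\infty/n$ outside an event of probability $n^{-p}$. By Chernoff's bound, $|\mathcal I|\le2n\pi_0$ outside another such event.

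Form a sample $W'$ by keeping the outer observations and redrawing the inner ones from $P(\cdot\mid|Y|\le n^{-2/5})$. Its law is $P^n$. Given $\mathcal I$ and the outer observations, the differences $f(W_i)-f(W_i')$, $i\in\mathcal I$, are independent and bounded by $2\|f\|_\infty$. Their mean is $P(fa)/\pi_0$, and their second moment is at most $6Pf^2/\pi_0$.

Apply Bernstein's inequality to these differences and to the sample $W'$. This proves the tail bound in part 2. Integrating the tail gives (R$_p$), because $(n^{-p})^{1/q}\le1/n$ for $q\le p$.

**Step 5: The effect on the score.** Condition on $\mathcal I$ and the outer observations. With probability at least $1-C/d$,

$$n_o\ge n/2,\qquad|\alpha_*|\le\sigma,\qquad\sqrt d/2\le\|\tau\|\le2\sqrt d.$$

Work on this event. Define $B(t)=P[X\,a\,\mathbf 1\{Y\le X^\top t\}]$, with intercept coordinate $B_0(t)$. By (b) and (a),

$$B(0)=0,\qquad\|B(t)-B(t')\|\le Cc_1\|t-t'\|.\tag{14}$$

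Put $y_t=(X^\top t-\alpha_*)/\omega$. When $\omega\in[\sigma/2,2\sigma]$, integration by parts in $y$ gives

$$\mathbb E_P[a\,\mathbf 1\{Y\le X^\top t\}\mid Z]=c_1\varphi_0\,\omega\Big\{-\frac{\chi(y_t)V'(z-y_t)}{\varphi(z)}+O(h^2)\Big\}.$$

The error is uniform. Indeed, $\chi'$ is piecewise constant, so the remaining terms are bounded combinations of $V(z-y')/\varphi(z)$ with $y'\in[2,4]$.

At $t=\theta_*$ we have $y_t=z$, and the leading term in braces is $h\chi(z)/\varphi(z)$. The variables $z$ and $\omega$ are independent. Since $d\ge2/c$ is large, the event $\{5/2\le z\le7/2,\ \sigma/2\le\omega\le2\sigma\}$ has probability bounded below. Taking $m_0$ large, we conclude that

$$\sup_t\|B(t)\|\le Cc_1h\sigma,\qquad B_0(\theta_*)\ge c\,c_1h\sigma.\tag{15}$$

The constants $c,C$ in (14) and (15) do not depend on $c_1$.

**Step 6: The effect on the estimator.** Let $g(t)=P_nX(\mathbf 1\{Y\le X^\top t\}-1/2)$, so that $g(0)=-\varphi_0\tilde\theta_n$. Each estimate below holds outside an event of probability $C/d$.

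We have $\big||\mathcal I|/(n\pi_0)-1\big|\le n^{-1/5}$ and $\max_i\|X_i\|\le n^{1/20}$. Hence only inner observations contribute to $g(t)-g(0)$ for $\|t\|\le5\sigma$. The conditional mean of their contribution is

$$\frac{|\mathcal I|}{n\pi_0}\big\{\varphi_0t+B(t)+O(\sigma^3)\big\}.$$

For each coordinate $j$, the functions $x_j\mathbf 1\{y\le x^\top t\}$ form a VC-subgraph class of index $O(d)$ with envelope $|x_j|$. The expected supremum of a centered sum of $|\mathcal I|$ independent terms from this class is at most $C\sqrt{d|\mathcal I|}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The uniform fluctuation of $g(t)-g(0)$ therefore has conditional mean at most $Cdn^{-7/10}$. By Markov's inequality, it is at most $n^{-13/20}$.

By (b) and (c), the inner terms $X_i\operatorname{sgn}Y_i$ are conditionally centered. Their second moments, together with $n_o/n=1-O(n^{-2/5})$, give $\|\tilde\theta_n-\theta_*\|\le Cn^{-13/20}$. Combining these estimates,

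$$g(t)=\varphi_0(t-\theta_*)+B(t)+O(n^{-13/20})\qquad\text{uniformly on }\|t-\theta_*\|<\sigma.\tag{16}$$

A subdifferential is the convex hull of limits of nearby gradients, and $B$ is continuous. So (16) holds for every subgradient.

By (11), $h\sigma\ge n^{-3/5}$, which dominates the error in (16). By (15), the subgradients point outward on the sphere $\|t-\theta_*\|=\sigma/2$ when $c_1$ is small. All minimizers lie inside this sphere, and (16) then gives $\|\hat\theta_n-\theta_*\|\le Cc_1h\sigma$.

Use (14) and (16) once more:

$$\varphi_0(\hat\alpha_n-\tilde\alpha_n)=-B_0(\theta_*)+O(c_1^2h\sigma)+O(n^{-13/20}).$$

Choose $c_1$ small and then $n$ large. By (15), the right side has absolute value at least $c\,h\sigma$. Together with (11) and (13), this proves part 3. ∎

## D Proofs of Results in Section 5

**Proof of Corollary 5.1.** Condition (R$_p$) becomes stronger as $p$ increases. We may therefore decrease $p$ when applying Corollary 3.1 and increase it when applying Theorem 4.1. Pairwise independence gives $\sqrt n\,\tilde\alpha_n=O_P(1)$.

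For fixed $p$ and $a$, we have $d\,\eta(a)^2=p\Lambda(a\xi)/\xi$. By (6), this tends to zero as $\xi\to\infty$, is bounded below when $\xi$ is bounded, and diverges as $\xi\to0$. This proves part 1.

Part 2 follows from $\log(1/z)\le\Lambda(z)\le\log(1+1/z)$.

For part 3, the choice $p=80d\log d/\log n\le d$ gives $d\,\eta(1/80)^2\le2/\log n$. The choice $p=cd\log d/\log n$ gives

$$d\,\eta(C)^2\ge d^{1-Cc}/\log n\ge d^{1/2-Cc},\tag{17}$$

which diverges for $c$ small. ∎

**Proof of Corollary 5.2.** Apply Theorem 4.1 with $k=2$ and $p=2cd\log d/\log n$, so that $N\le n^{p/2}$. Take $x=\log N+C$ in part 2. A union bound shows that all $N$ inequalities hold with probability at least $3/4$.

Since $d\ge\log^2n$, another union bound gives $\max_i\|X_i\|\le2\sqrt d$ with probability tending to one. By part 3 and the calculation in (17), for $c$ small, $\sqrt n|\hat\alpha_n-\tilde\alpha_n|\ge d^{1/5}$ with probability tending to one. For large $n$ the three events intersect, and any point of their intersection is the required data set. ∎
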